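# ON CLOSED FORMULAS IN THE FITZPATRICK FAMILY OF THE DUALITY MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be the normalized duality mapping of a real Banach space $X$. We ask when the convex functions representing $J$ can be computed from the three numbers $\|x\|$, $\|x^*\|$ and $\langle x,x^*\rangle$. The smallest of them can be so computed if and only if $X$ is a Hilbert space or has the Daugavet property. In the second case it equals $(\|x\|+\|x^*\|)^2/4$, which settles a point left open by Burachik and Fitzpatrick. For $\dim X\ge3$ we prove three more results. The biggest representation can be so computed if and only if $X$ is a Hilbert space or $X^*$ has the Daugavet property. There is a closed convex function on $X\times X^*$ determined by the three numbers, but not by the two norms, if and only if $J$ is bi-Lipschitz. Finally, $\|I+T\|$ is determined by the norm and the trace of the rank-one operator $T$ exactly in Hilbert spaces and in spaces with the Daugavet property.

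*2020 Mathematics Subject Classification.* 47H05, 46B20, 46C15.

*Key words and phrases.* Fitzpatrick function, duality mapping, Daugavet property, characterizations of Hilbert spaces.

## 1. Introduction and Motivation

Throughout, $X$ is a nonzero real Banach space and $J=\partial(\frac12\|\cdot\|^2)$ is its normalized duality mapping. The Fitzpatrick family $\mathcal F(J)$ consists of the closed convex functions $X\times X^*\to\mathbb R\cup\{+\infty\}$ which majorize $\pi(x,x^*):=\langle x,x^*\rangle$ and agree with $\pi$ on the graph $G(J)$. By [11, 9], its smallest and biggest elements are

$$\Phi_J(x,x^*)=\sup_{(y,y^*)\in G(J)}\big(\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\big),\qquad \eta_J=\operatorname{cl}\operatorname{conv}(\pi+\delta_{G(J)}),$$

where $\delta_{G(J)}$ is the indicator function of the graph.

Burachik and Fitzpatrick [8] observed that the convex functions $g$ with

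$$(\|x\|+\|x^*\|)^2/4\ \le\ g(x,x^*)\ \le\ \max(\|x\|,\|x^*\|)^2 \tag{1}$$

represent $J$. They remarked that they knew no space in which the left-hand side is $\Phi_J$. They also computed $\Phi_J$ for $c_0$ and $\ell_1$, obtaining formulas which involve the individual coordinates. In a Hilbert space, by contrast,

$$\Phi_J(x,x^*)=\big(\|x\|^2+2\langle x,x^*\rangle+\|x^*\|^2\big)/4,\qquad \eta_J=\pi+\delta_{G(J)}, \tag{2}$$

and both functions are determined by $\|x\|$, $\|x^*\|$ and $\langle x,x^*\rangle$. We call such functions *Gram functions*. Which other spaces admit formulas of this kind? We prescribe neither the shape nor the regularity of the formula.

Recall that $X$ has the *Daugavet property* if $\|I+T\|=1+\|T\|$ for every rank-one operator $T$ on $X$. The spaces $C[0,1]$, $L_1[0,1]$ and $L_\infty[0,1]$ are examples [13]. A known description of this property shows quickly that it is equivalent to $\Phi_J$ being the left-hand side of (1). Our main point is that there is no third formula: if $\Phi_J$ is a Gram function, then $X$ is a Hilbert space or has the Daugavet property. For $\dim X\ge3$ we prove the corresponding dichotomy for $\eta_J$. We also determine, for $\dim X\geq 3$, the spaces in which a closed convex Gram function can involve the duality product at all.

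The other theme of [8], families with only one element, has been developed in [4, 2]. The closest earlier results that we know concern operators. Kadets, Martín and Merí [12, Proposition 2.2] showed that if $\|I+T\|$ is a function of $\|T\|$ for rank-one $T$, then $X$ has the Daugavet property. They also treated analytic functions of $T$, and Langemets [16] recently settled their question on the equations $\|I\pm T^2\|=1+\|T^2\|$. We allow $\|I+T\|$ to be an arbitrary function of the norm *and the trace* of $T$. For $\dim X\ge3$ this adds exactly the Hilbert spaces.

Two other related results should be mentioned. For twice differentiable functions, joint convexity of the Fenchel–Young gap is known to force a quadratic function [1, Theorem 2]. Section 3 exploits a similar obstruction, with no smoothness assumed. Talponen [18] recognizes Hilbert spaces from the action of $J$ on convex sets, which is close to the last step in our proof of Theorem 4.1.

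Section 2 collects notation and standard facts. Section 3 deals with arbitrary convex Gram functions. Section 4 treats $\Phi_J$ and rank-one operators, and Section 5 treats $\eta_J$.

## 2. Preliminaries

We write $S,S^*$ for the unit spheres and $B,B^*$ for the closed unit balls of $X,X^*$. The term *Hilbert space* is meant isometrically. If $J$ is single-valued and linear, then $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law, so $X$ is a Hilbert space.

**Definition 2.1.** The *Gram data* of $(x,x^*)$ are $(\|x\|,\|x^*\|,\langle x,x^*\rangle)$. A function on $X\times X^*$ is a *Gram function* if it depends only on these data. It is *radial* if it depends only on $(\|x\|,\|x^*\|)$. We use the same words for sets, through their indicator functions.

Let $\Pi:=G(J)\cap(S\times S^*)$, and let $C$ be the norm-closed convex hull of $\Pi$. Put

$$N(x,x^*):=\sup_{(y,y^*)\in\Pi}\big(\langle x,y^*\rangle+\langle y,x^*\rangle\big),\qquad V(x,x^*):=\sup_{(y,y^*)\in\Pi}\langle x,y^*\rangle\langle y,x^*\rangle .$$

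Since $\Pi=-\Pi$, the function $N$ is a continuous seminorm. If $M$ is the gauge of $C$, then

$$\Phi_J=N^2/4,\qquad \eta_J=M^2. \tag{3}$$

The first equality follows by maximizing along the lines which make up $G(J)=\mathbb R\Pi$. For the second, both sides are closed and convex, and both have conjugate $\sigma_C^2/4$, where $\sigma_C$ is the support function of $C$.

The operator $x^*\otimes x:y\mapsto\langle y,x^*\rangle x$ has norm $\|x\|\|x^*\|$ and trace $\langle x,x^*\rangle$. The supremum of its numerical range is $V(x,x^*)$, and hence [6]

$$V(x,x^*)=\lim_{\lambda\downarrow0}\frac{\|I+\lambda\,x^*\otimes x\|-1}{\lambda}. \tag{4}$$

We say that $J$ is *bi-Lipschitz* if it is a single-valued bijection onto $X^*$ and both $J$ and $J^{-1}$ are Lipschitz. By the duality between strong convexity and Lipschitz gradients [3], this holds if and only if the squared norms of $X$ and $X^*$ are both strongly convex. Such a space is isomorphic to a Hilbert space, by Kwapień's theorem [15]; see also [7].

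When $J$ is single-valued, put $[x,y]:=\langle x,Jy\rangle$. For $x,y\in S$, put $D(x,y):=1-[x,y]$; this is the Bregman distance of $\frac12\|\cdot\|^2$. If $J$ is bi-Lipschitz, there is $L$ such that

$$L^{-1}\|x-y\|^2\le D(x,y)\le L\|x-y\|^2\qquad(x,y\in S), \tag{5}$$

$$\|x\|^2\le\|x+u\|^2\le\|x\|^2+L\|u\|^2\qquad(x,u\in X,\ [u,x]=0). \tag{6}$$

The same estimates hold in $X^*$.

We shall use the fact that a convex function of one variable has a second-order Taylor expansion almost everywhere. We also need the following strict inequalities.

**Lemma 2.1.** *Let $x\in S$, $(z,x^*)\in\Pi$ and $t=\langle x,x^*\rangle\in(-1,1)$. Then $N(x,x^*)>1+t$ and $V(x,x^*)>t$.*

*Proof.* Put $n(\varepsilon)=\|x+\varepsilon z\|$ and $y_\varepsilon=(x+\varepsilon z)/n(\varepsilon)$, and take $y_\varepsilon^*\in Jy_\varepsilon$. The number $\langle z,y^*_\varepsilon\rangle$ belongs to $\partial n(\varepsilon)$, so it tends to $n'_+(0)\in[-1,1]$ as $\varepsilon\downarrow0$. Therefore

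$$\langle x,y_\varepsilon^*\rangle=n(\varepsilon)-\varepsilon\langle z,y_\varepsilon^*\rangle=1+o(\varepsilon),\qquad \langle y_\varepsilon,x^*\rangle=t+\varepsilon\big(1-t\,n'_+(0)\big)+o(\varepsilon).$$

Since $1-t\,n'_+(0)>0$, both claims follow. □

## 3. Convex functions which involve the duality product

In this section $\dim X\ge3$. We show that dependence on the duality product forces a second-order estimate at every point of the sphere.

**Proposition 3.1.** *Let $\dim X\ge3$, and let $g$ be either a continuous seminorm on $X\times X^*$ or the function $V$. Suppose that $g=\psi\circ\pi$ on $S\times S^*$. Then $\psi$ is a difference of continuous convex functions on $[-1,1]$. If $\psi$ is not constant, then $J$ is bi-Lipschitz.*

*Proof.* **Step 1. Regularity of $\psi$.** Fix $(z,z^*)\in\Pi$ and $0\ne e\in\ker z^*$. The function

$$b_0(t):=\max\{\beta:\|tz+\beta e\|\le1\} \tag{7}$$

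is concave and continuous on $[-1,1]$, and $\psi(t)=g(tz+b_0(t)e,z^*)$. For large $\ell$, the convex function $(t,\beta)\mapsto g(tz+\beta e,z^*)-\ell\beta$ is nonincreasing in $\beta$. Hence $\psi-\ell b_0$ is convex, which proves the first assertion.

Suppose now that $\psi$ is not constant. Fix $t\in(-1,1)$ at which $\psi$ has a second-order expansion and $c:=\psi'(t)\ne0$. There is $A>0$ such that

$$g(v,v^*)\le\psi(t)+c\big(\langle v,v^*\rangle-t\big)+A\Big\{\big(\langle v,v^*\rangle-t\big)^2+\big|\|v\|-1\big|+\big|\|v^*\|-1\big|\Big\} \tag{8}$$

whenever $\|v\|,\|v^*\|\in[\frac12,2]$. On $S\times S^*$ this follows from the expansion and the boundedness of $\psi$. The general case follows by normalizing $v$ and $v^*$, because $g$ and $\pi$ are Lipschitz on bounded sets.

**Step 2. A point of small curvature on $S^*$.** Put $\rho=(1-|t|)/2$ and $K=8/\rho$, and let $0<\theta\le\rho/2$. Take any $(x,j)\in\Pi$ and any $u\in S\cap\ker j$. We claim that there are $x^*\in S^*$ and $u^*\in X^*$ with

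$$\langle x,x^*\rangle=t,\qquad|\langle u,x^*\rangle|\le\theta,\qquad\langle x,u^*\rangle=0,\qquad\langle u,u^*\rangle=1, \tag{9}$$

$$\big|\|x^*+\delta u^*\|-1\big|\le K\delta^2/\theta\quad\text{for all small }|\delta|. \tag{10}$$

Since $\|u-\lambda x\|\ge\max(|\lambda|,1-|\lambda|)\ge\frac12$ for all $\lambda$, there is $e^*$ with $\langle x,e^*\rangle=0$, $\langle u,e^*\rangle=1$ and $\|e^*\|\le2$. Since $\dim X\ge3$, some $w^*\in S^*$ vanishes at $x$ and $u$. The function

$$b(\alpha):=\max\{\beta:\|tj+\alpha e^*+\beta w^*\|\le1\},\qquad|\alpha|\le\rho,$$

is concave, with values in $[0,2]$. Its slopes on $[-\rho/2,\rho/2]$ are at most $4/\rho$ in absolute value, so $\int_0^\theta|b''|\le K$. Choose $\alpha\in(0,\theta)$ at which $b$ has a second-order expansion with $|b''(\alpha)|\le K/\theta$. Set

$$x^*=tj+\alpha e^*+b(\alpha)w^*,\qquad u^*=e^*+b'(\alpha)w^*.$$

Then (9) holds. The left-hand side of (10) is at most $|b(\alpha+\delta)-b(\alpha)-\delta b'(\alpha)|$, so (10) holds too.

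**Step 3. A lower bound for the curvature of $S$.** For all real $\lambda$ and $\delta$ we have

$$g(x+\delta u,x^*+\lambda\delta u^*)+g(x-\delta u,x^*-\lambda\delta u^*)\ge2\psi(t). \tag{11}$$

For a seminorm this is convexity.

If $g=V$, let $(y^{**},y^*)\in X^{**}\times X^*$ be a weak\* cluster point of a maximizing sequence for $V(x,x^*)$. The bilinear form $(v,v^*)\mapsto\langle v,y^*\rangle\langle v^*,y^{**}\rangle$ minorizes $V$ and equals $\psi(t)$ at $(x,x^*)$. We have $\psi\ge0$, as one sees by taking $y$ in the kernel of the functional. Thus $\psi'(t)\ne0$ gives $\psi(t)>0$, and so $\langle x,y^*\rangle\ne0$. By (8)–(10), $V(x,x^*+\delta u^*)\le\psi(t)+O(\delta^2)$, which forces $\langle u^*,y^{**}\rangle=0$. The minorant is therefore affine along the line used in (11), and (11) follows.

The duality products of the two pairs in (11) are $t\pm\delta\langle u,x^*\rangle+\lambda\delta^2$. Put

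$$m(x,u):=\liminf_{\delta\downarrow0}\delta^{-2}\big(\|x+\delta u\|+\|x-\delta u\|-2\big).$$

Estimate (11) by (8), using $\|x\pm\delta u\|\ge1$. Dividing by $\delta^2$ and letting $\delta\downarrow0$ gives

$$0\le2c\lambda+A\big(2\theta^2+m(x,u)+2K\lambda^2/\theta\big).$$

With $\lambda=-c\theta/(2AK)$ this becomes

$$m(x,u)\ge m_0:=\frac{c^2\theta}{2A^2K}-2\theta^2 .$$

Fix $\theta$ so small that $m_0>0$. The constant $m_0$ does not depend on $x$, $j$ or $u$. By scaling, $m(x,u)\ge m_0\|u\|^2$ for every $u\in\ker j$.

**Step 4. Strong convexity.** Write an arbitrary $v\in X$ as $\beta x+u$ with $u\in\ker j$. The functions $\varepsilon\mapsto\|x\pm\varepsilon u\|$ are nondecreasing on $[0,\infty)$. Hence, for small $\delta>0$,

$$\|x\pm\delta v\|^2\ge(1\pm\delta\beta)^2\|x\pm\delta u/2\|^2\ge(1\pm\delta\beta)^2+\|x\pm\delta u/2\|-1 .$$

It follows that

$$\liminf_{\delta\downarrow0}\delta^{-2}\big(\|x+\delta v\|^2+\|x-\delta v\|^2-2\|x\|^2\big)\ge2\beta^2+m_0\|u\|^2/4\ge m_1\|v\|^2,$$

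where $m_1>0$ depends only on $m_0$. By homogeneity, the lower bound $m_1\|v\|^2$ holds at every $x\ne0$. Thus each convex function $s\mapsto\|x+sv\|^2$ has second derivative at least $m_1\|v\|^2$ almost everywhere. The singular part of its second derivative is nonnegative, so $\|\cdot\|^2$ is strongly convex.

In particular $X$ is uniformly convex, hence reflexive. The hypotheses are now symmetric in $X$ and $X^*$, so the squared dual norm is strongly convex as well. □

**Theorem 3.1.** *Let $\dim X\ge3$. The following are equivalent.*

*(i) Some closed convex Gram function $X\times X^*\to\mathbb R\cup\{+\infty\}$ is not radial.*

*(ii) Some Gram function in $\mathcal F(J)$ is not radial.*

*(iii) $J$ is bi-Lipschitz.*

*Proof.* Assume (iii). Then $h(x,x^*)=\frac12(\|x\|^2+\|x^*\|^2)$ is strongly convex. The second difference of $\pi$ with increment $(u,u^*)$ is $2\langle u,u^*\rangle\le\|u\|^2+\|u^*\|^2$. So $h+\varepsilon(h-\pi)$ is convex for small $\varepsilon>0$, and it is a nonradial Gram function in $\mathcal F(J)$. This proves (ii), and clearly (ii) implies (i).

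Assume (i). Some sublevel set $Z$ of the function is a closed convex Gram set which is not radial. Choose $(x,x^*)\in Z$ such that some pair with the same norms $r,s$ lies outside $Z$. Then $r,s>0$. Gram sets are symmetric, so $Y=\bigcup_{\lambda>0}\lambda Z$ is a linear subspace. It is also a Gram set.

*Case 1: $Y$ contains a nonzero element of $X\times\{0\}$ or of $\{0\}\times X^*$.* Then $Y$ contains that whole factor. Since $(x,x^*)\in Y$, it contains the other factor too. By Baire's theorem $Z$ is a neighbourhood of $0$, so its gauge $g_0$ is a continuous Gram seminorm. Proposition 3.1 applies to $g(v,v^*)=g_0(rv,sv^*)$, which is not constant on $S\times S^*$. This gives (iii).

*Case 2: $Y$ meets both factors only at $0$.* If $|\langle x,x^*\rangle|<rs$, the hyperplane $x+\ker x^*$ meets the open ball of radius $r$. It then contains a point $x'\ne x$ of norm $r$, and $(x-x',0)\in Y$, a contradiction. So $\langle x,x^*\rangle=\epsilon rs$ with $\epsilon=\pm1$. Therefore $Y$ contains $(ry,\epsilon sy^*)$ for every $(y,y^*)\in\Pi$. As $Y$ is the graph of a linear map, $J$ is single-valued and linear. So $X$ is a Hilbert space, and (iii) holds. □

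**Corollary 3.1.** *An infinite-dimensional Banach space is isomorphic to a Hilbert space if and only if, for some equivalent norm, $\mathcal F(J)$ contains a nonradial Gram function.* □

## 4. The smallest element of $\mathcal F(J)$

We first identify the spaces in which the lower bound in (1) is $\Phi_J$. This is a translation of the numerical range form of the Daugavet equation [10]; compare [13, Lemma 2.2].

**Proposition 4.1.** *The following are equivalent: (a) $X$ has the Daugavet property; (b) $V=1$ on $S\times S^*$; (c) $N=2$ on $S\times S^*$; (d) $\Phi_J(x,x^*)=(\|x\|+\|x^*\|)^2/4$ on $X\times X^*$.*

*Proof.* Let $(x,x^*)\in S\times S^*$. The convex function $\lambda\mapsto\|I+\lambda x^*\otimes x\|$ is at most $1+\lambda$ on $[0,\infty)$. It equals $1+\lambda$ throughout if and only if its right derivative at $0$ is $1$. By (4), (a) and (b) are equivalent.

Since $\Pi=-\Pi$, each of (b) and (c) says that for every such pair there are $(y_n,y_n^*)\in\Pi$ with $\langle x,y_n^*\rangle\to1$ and $\langle y_n,x^*\rangle\to1$. This holds if and only if $N(rx,sx^*)=r+s$ for all $r,s\ge0$, which is (d) by (3). □

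**Theorem 4.1.** *Let $\dim X\ge3$. The following are equivalent.*

*(i) $X$ is a Hilbert space or has the Daugavet property.*

*(ii) $\Phi_J$ is a Gram function.*

*(iii) On $S\times S^*$, $\Phi_J$ is a function of the duality product.*

*(iv) For rank-one operators $T$, $\|I+T\|$ is a function of $\|T\|$ and $\operatorname{tr}T$.*

*(v) On $S\times S^*$, $V$ is a function of the duality product.*

*Proof.* Condition (i) implies (ii) by (2) and Proposition 4.1. It also implies (iv). Under the Daugavet property this is the definition. In a Hilbert space, two pairs of vectors with the same Gram data differ by an orthogonal transformation. Next, (ii) implies (iii), and (iv) implies (v) by (4).

Assume (iii) or (v). In the first case put $g=N$ and $k(a,b)=a+b$. In the second put $g=V$ and $k(a,b)=ab$. Then $g=\psi\circ\pi$ on $S\times S^*$, with $\psi(1)=k(1,1)$. If $\psi$ is constant, Proposition 4.1 gives the Daugavet property. Otherwise $J$ is bi-Lipschitz by Proposition 3.1, and

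$$\psi([x,z])=\sup_{y\in S}k([x,y],[y,z])\qquad(x,z\in S). \tag{12}$$

We show that $X$ is then a Hilbert space. In Steps 1 and 2, fix $x,z\in S$ with $t:=[x,z]\in(0,1)$. By Lemma 2.1, $\psi(t)>k(1,t)$.

**Step 1. The supremum in (12) is attained at some $y\in\operatorname{span}\{x,z\}$ with $Jy\in\operatorname{span}\{Jx,Jz\}$.** Let $(y_n)$ be a maximizing sequence, and let $U=\{u\in B:[u,x]=[u,z]=0\}$. For $u\in U$ we have $[x+\delta u,z]=t$, and $\|x+\delta u\|=1+O(\delta^2)$ by (6). The function $\psi$ is Lipschitz near $t$. So there is $K$ such that, for small $|\delta|$ and all $u\in U$,

$$k([x,y_n],[y_n,z])+\delta\gamma_n[u,y_n]\le g(x+\delta u,Jz)\le\psi(t)+K\delta^2 .$$

Here $\gamma_n=1$ if $g=N$, and $\gamma_n=[y_n,z]$ if $g=V$. In both cases $|\gamma_n|\ge t$ for large $n$. Take the supremum over $u$, let $n\to\infty$, and then let $\delta\downarrow0$. We get

$$\operatorname{dist}(Jy_n,\operatorname{span}\{Jx,Jz\})=\sup_{u\in U}|[u,y_n]|\to0 .$$

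In the same way, perturbing $Jz$ by functionals which vanish at $x$ and $z$ gives $\operatorname{dist}(y_n,\operatorname{span}\{x,z\})\to0$. A subsequence of $(y_n)$ therefore converges, and its limit has the required properties.

**Step 2. We may take $y=\alpha x+\beta z$ with $\alpha,\beta>0$.** Put $a=[x,y]$ and $b=[y,z]=\alpha t+\beta$. From $k(a,b)>k(1,t)$ we get $a,b>t$, after replacing $y$ by $-y$ if necessary when $g=V$.

If $\beta\le0$, then $|\alpha|\le1+|\beta|$ gives $b\le t$. So $\beta>0$. Now

$$\alpha t+\beta\le1=\alpha a+\beta[z,y]\le\alpha a+\beta,$$

so $\alpha\ge0$. Finally, $\alpha=0$ would give $y=z$ and $a=t$.

**Step 3. $J$ maps planes into planes.** Let $E\subset X$ be two-dimensional. Let $\Gamma$ be a closed arc of $S\cap E$, so short that $[v,w]>0$ for all $v,w\in\Gamma$. Let $E'$ be the plane spanned by the images under $J$ of its endpoints.

The set $\{v\in\Gamma:Jv\in E'\}$ is closed and contains the endpoints. By Steps 1 and 2, it contains a point strictly between any two of its points. Hence it is all of $\Gamma$. Overlapping arcs give the same plane $E'$, because $J$ is injective and homogeneous. Thus $J(E)\subset E'$.

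Let $W\subset X$ be the annihilator of $E'$. It has codimension two. For $v\in E$ and $w\in W$,

$$\|v\|^2=\langle v+w,Jv\rangle\le\|v+w\|\,\|v\|.$$

So $X=E\oplus W$, and the projection onto $E$ has norm one. By Kakutani's theorem [14], a real Banach space of dimension at least three in which every plane is the range of a norm-one projection is a Hilbert space. □

Kakutani's theorem is not available in dimension two, so the plane needs a separate argument.

**Theorem 4.2.** *Let $X$ be a nonzero real Banach space of any dimension. Then $\Phi_J$ is a Gram function if and only if $X$ is a Hilbert space or has the Daugavet property.*

*Proof.* It remains to show that if $\dim X=2$ and $N=\Psi(\|x\|,\|x^*\|,\langle x,x^*\rangle)$, then $X$ is a Hilbert space.

With the notation of (7), $\Psi(r,s,rst)=N(r(tz+b_0(t)e),sz^*)$. So $\Psi$ is locally Lipschitz where $r,s>0$ and $|t|<1$. We apply Rademacher's theorem, Fubini's theorem and Lemma 2.1. For almost every $t\in(-1,1)$ they give $(r,s)$ near $(1,1)$ such that $\Psi$ is differentiable at $(r,s,rst)$ and

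$$\Psi(r,s,rst)>\max(|r+st|,|s+rt|). \tag{13}$$

Fix such $t,r,s$, and let $\Psi_1,\Psi_2,\Psi_3$ be the partial derivatives at that point.

Take any $(x,x^*)\in S\times S^*$ with $\langle x,x^*\rangle=t$. The derivative of $N$ at $(rx,sx^*)$ in the direction $(u,u^*)$ is

$$\Psi_1\max_{j\in Jx}\langle u,j\rangle+\Psi_2\max_{z\in J^{-1}x^*}\langle z,u^*\rangle+\Psi_3\big(s\langle u,x^*\rangle+r\langle x,u^*\rangle\big).$$

Since $\Pi$ is compact, this derivative is also the maximum of $\langle u,y^*\rangle+\langle y,u^*\rangle$ over the pairs $(y,y^*)\in\Pi$ at which $N(rx,sx^*)$ is attained.

Let $j$ and $z$ be any endpoints of the possibly degenerate segments $Jx$ and $J^{-1}x^*$. They attain the two maxima above on a nonempty open set of directions, where the derivative is therefore linear. Hence

$$y=\Psi_2z+r\Psi_3x,\qquad y^*=\Psi_1j+s\Psi_3x^*$$

is a maximizing pair in $\Pi$. By (13), $y\ne\pm x$ and $y^*\ne\pm x^*$, so $\Psi_1\Psi_2\ne0$. The identity

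$$1=\langle y,y^*\rangle=\Psi_1\Psi_2\langle z,j\rangle+r\Psi_1\Psi_3+s\Psi_2\Psi_3+rst\Psi_3^2$$

now shows that $\langle z,j\rangle$ depends only on $t$.

The vectors $x,z$ form a basis and $\langle x,j\rangle=1$, so $j$ is unique. In the same way $z$ is unique. Every point of $S$ or $S^*$ occurs in a pair with product $t$. Hence $X$ is smooth and strictly convex, and $J:S\to S^*$ is a homeomorphism.

Let $x$ run along a half of $S$ from a point $z$ to $-z$. Both $[x,z]$ and $[z,x]$ decrease continuously and strictly from $1$ to $-1$. So $[z,x]=\tau([x,z])$ for an increasing homeomorphism $\tau$ of $[-1,1]$. On a dense set of arguments, and hence everywhere, $\tau$ is independent of $z$ and of the half chosen. Exchanging $x$ and $z$ gives $\tau\circ\tau=\mathrm{id}$, and therefore $\tau=\mathrm{id}$. Thus $[\cdot,\cdot]$ is symmetric and $J$ is linear. □

## 5. The biggest element of $\mathcal F(J)$

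**Proposition 5.1.** *The following are equivalent: (a) $X^*$ has the Daugavet property; (b) $C=B\times B^*$; (c) $\eta_J(x,x^*)=\max(\|x\|,\|x^*\|)^2$ on $X\times X^*$; (d) $\mathcal F(J)$ is exactly the set of convex functions satisfying (1).*

*Proof.* The support function of $C$ is the function $N$ of the space $X^*$. One inequality is clear. For the other, let $y^*,y^{**}$ be unit vectors with $\langle y^*,y^{**}\rangle=1$, and fix $x^*\in X^*$. By Goldstine's theorem there is $y\in B$ with $\langle y,y^*\rangle$ close to $1$ and $\langle y,x^*\rangle$ close to $\langle x^*,y^{**}\rangle$. By the Bishop–Phelps–Bollobás theorem [5], $(y,y^*)$ is then close in norm to a point of $\Pi$.

Proposition 4.1, applied to $X^*$, now shows that (a) and (b) are equivalent. Conditions (b) and (c) are equivalent by (3), and (d) implies (c). If (b) holds, then $N(x,x^*)=\|x\|+\|x^*\|$, so the two bounds in (1) are $\Phi_J$ and $\eta_J$. A convex function between them is continuous and belongs to $\mathcal F(J)$. This gives (d). □

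**Theorem 5.1.** *Let $\dim X\ge3$. Then $\eta_J$ is a Gram function if and only if $X$ is a Hilbert space or $X^*$ has the Daugavet property.*

*Proof.* Sufficiency follows from (2) and Proposition 5.1. Suppose that $\eta_J$ is a Gram function, so that $C=\{\eta_J\le1\}$ is a Gram set. If $\eta_J$ is radial, then $C\supset S\times S^*$. Hence $C=B\times B^*$, and $X^*$ has the Daugavet property.

Otherwise $J$ is bi-Lipschitz by Theorem 3.1, and we must show that $X$ is a Hilbert space. We first prove that $J$ is differentiable. We then show that the largest value of $D(y,v)/D(v,y)$, if it exceeds $1$, is attained from every $y$ within every plane through $y$. Finally we show that this is impossible. Below, $K$ denotes constants which depend only on $X$.

**Step 1. We have**

$$\|Jw-w^*\|\le K\big(1-\langle w,w^*\rangle\big)\qquad\text{for all }(w,w^*)\in C. \tag{14}$$

By Lemma 2.1, the open set of pairs with $x\ne0$ and $N(x,x^*)>\|x\|+|\langle x,x^*\rangle|/\|x\|$ is not empty. Since $X\times X^*$ is reflexive, $N$ is Fréchet differentiable at some $(x,x^*)$ in this set. At such a point maximizing sequences converge in norm (see [17] for both facts). So $N(x,x^*)$ is attained at some $(y,Jy)\in\Pi$, and the strict inequality shows that $x\notin\mathbb Ry$. Put $a=[x,y]$ and $b=\langle y,x^*\rangle$. Fix $e^*\in S^*$ with $\langle y,e^*\rangle=0$ and $d:=\langle x,e^*\rangle>0$.

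Let $(w,w^*)\in C$ and $\varepsilon=1-\langle w,w^*\rangle$. We may assume $\varepsilon\le\frac12$. The Gram data of this pair are $(r,s,rst)$ with $r,s,t\in[1-\varepsilon,1]$. Choose $\beta\ge0$ with $\|tJy+\beta e^*\|=1$. By (6) in $X^*$, we have $1-t\le L\beta^2$.

The pair $(ry,s(tJy+\beta e^*))$ has the same Gram data, so it lies in $C$. Therefore $s(ta+\beta d)+rb\le a+b$, which gives $s\beta d\le(|a|+|b|)\varepsilon$. Hence

$$D(w/r,\,J^{-1}w^*/s)=1-t\le K\varepsilon^2 .$$

By (5), $\|Jw/r-w^*/s\|\le K\varepsilon$, and (14) follows.

**Step 2. $J$ is differentiable on $S$.** Let $y\ne0$, $u\in X$ and $0<\lambda<1$, and put $m=\lambda\|y+u\|+(1-\lambda)\|y\|$. The pair

$$(w,w^*)=\lambda(y+u,J(y+u))+(1-\lambda)(y,Jy)$$

lies in $mC$. By convexity of the square, $m^2-\langle w,w^*\rangle\le\lambda(1-\lambda)\langle u,J(y+u)-Jy\rangle$. So (14) gives

$$\Big\|\frac{J(y+\lambda u)-Jy}{\lambda}-\big(J(y+u)-Jy\big)\Big\|\le\frac{K\|u\|^2}{m}. \tag{15}$$

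Fix $y\in S$. Replacing $u$ by $\delta u$ in (15) shows that the quotients $(J(y+\delta u)-Jy)/\delta$ are Cauchy as $\delta\downarrow0$. Call their limit $H_yu$. Applying (15) to the midpoint of $y+\delta u$ and $y+\delta u'$ shows that the positively homogeneous map $H_y$ is additive. Thus $H_y$ is a bounded linear operator. Letting $\lambda\downarrow0$ in (15), we obtain

$$\|J(y+u)-Jy-H_yu\|\le K\|u\|^2\qquad(y\in S,\ u\in X). \tag{16}$$

The operator $H_y$ is the second Fréchet derivative of $\frac12\|\cdot\|^2$, so it is symmetric. Hence $(u,u')_y:=\langle u,H_yu'\rangle$ is an inner product. Its norm $|\cdot|_y$ is equivalent to $\|\cdot\|$, uniformly in $y$, and so $H_y$ is invertible.

By homogeneity $H_yy=Jy$. Thus $|y|_y=1$, and $P_yv:=v-[v,y]y$ is the orthogonal projection onto $\ker Jy$ for this inner product. Using (16) in the identity $D(v,w)=\int_0^1\langle v-w,J(w+\xi(v-w))-Jw\rangle\,d\xi$, we get

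$$D(v,w)=\tfrac12|v-w|_y^2+O(\varepsilon^3)\quad\text{for }v,w\in S\text{ within distance }\varepsilon\text{ of }y. \tag{17}$$

**Step 3. An invariant convex set.** Call $(y,u)$ a *frame* if $y\in S$, $[u,y]=0$ and $|u|_y=1$. For $y,v\in S$ put $R(y,v):=P_y(H_y^{-1}Jv-v)$. For a frame $(y,u)$ put

$$Q(y,u):=\operatorname{cl}\operatorname{conv}\Big\{\Big(\frac{D(y,v)}{D(v,y)},\ \frac{(u,R(y,v))_y}{D(v,y)}\Big):v\in S\setminus\{y\}\Big\}\subset\mathbb R^2 .$$

This set is compact by (5) and (16). We claim that it does not depend on the frame.

Suppose that $Q(y,u)$ lies in the half-plane $\{(\xi,\zeta):\gamma\zeta\le\alpha+\beta\xi\}$. Then the affine inequality

$$\gamma\langle u,w^*-H_yw\rangle\le\alpha\big(1-\langle w,Jy\rangle\big)+\beta\big(1-\langle y,w^*\rangle\big) \tag{18}$$

holds for $(w,w^*)\in\Pi$, and therefore on $C$.

Fix $z,v\in S$. For small $\lambda>0$, let $(r,s,rst)$ be the Gram data of $(w,w^*)=(1-\lambda)(z,Jz)+\lambda(v,Jv)\in C$. By (16), $J^{-1}w^*=(1-\lambda)z+\lambda H_z^{-1}Jv+O(\lambda^2)$. With (6), this gives

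$$r=1-\lambda D(v,z)+O(\lambda^2),\qquad w/r=z+\lambda P_zv+O(\lambda^2),$$

$$s=1-\lambda D(z,v)+O(\lambda^2),\qquad J^{-1}w^*/s=z+\lambda P_zH_z^{-1}Jv+O(\lambda^2).$$

By (17), $1-t=\frac12\lambda^2|R(z,v)|_z^2+O(\lambda^3)$.

Choose $\delta$ with $\gamma\delta\le0$ and $\|y+\delta u\|=1/t$. Since $\|y+\delta u\|^2=1+\delta^2+O(|\delta|^3)$, we have $|\delta|=\lambda|R(z,v)|_z+o(\lambda)$. The pair $(rt(y+\delta u),sJy)$ has Gram data $(r,s,rst)$, so it belongs to $C$. Inserting it in (18) gives

$$rt|\gamma\delta|\le\alpha(1-rt)+\beta(1-s).$$

Divide by $\lambda$ and let $\lambda\downarrow0$. We obtain

$$|\gamma|\,|R(z,v)|_z\le\alpha D(v,z)+\beta D(z,v).$$

So the half-plane contains $Q(z,u')$ for every frame $(z,u')$. This proves the claim, and we write $Q$ for the common set.

Let $\Lambda$ be the largest first coordinate of a point of $Q$. If $\Lambda\le1$, then $D(y,v)\le D(v,y)$ for all $y,v\in S$. Then $[\cdot,\cdot]$ is symmetric, $J$ is linear, and we are done. Assume from now on that $\Lambda>1$, and put

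$$F(y,v):=\Lambda D(v,y)-D(y,v)\ge0\qquad(y,v\in S).$$

**Step 4. For every frame $(y,u)$ there is $v\in S\cap\operatorname{span}\{y,u\}$ with $v\ne\pm y$ and $F(y,v)=0$.** Let $\kappa$ be the largest number with $(\Lambda,\kappa)\in Q$. This point is extreme in $Q$, so it lies in the closure of the set generating $Q(y,u)$. Hence there are $v_n\in S\setminus\{y\}$ such that, with $R_n:=R(y,v_n)/D(v_n,y)$,

$$\Lambda_n:=D(y,v_n)/D(v_n,y)\to\Lambda,\qquad(u,R_n)_y\to\kappa .$$

Using a frame $(y,u_n)$ with $R_n=|R_n|_yu_n$, we see that $(\Lambda_n,|R_n|_y)\in Q$. Thus $\limsup|R_n|_y\le\kappa$, and consequently $R_n\to\kappa u$.

For $e\in B\cap\ker Jy$ and $v\in S$, (6) and (16) give, uniformly in $e$ and $v$,

$$0\le F\Big(\frac{y+\delta e}{\|y+\delta e\|},v\Big)=F(y,v)+\delta\langle e,Jv-\Lambda H_yv\rangle+O(\delta^2). \tag{19}$$

Since $F(y,v_n)\to0$, the restrictions of $Jv_n-\Lambda H_yv_n$ to $\ker Jy$ tend to $0$ in norm. In other words,

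$$D(v_n,y)R_n-(\Lambda-1)P_yv_n\to0 .$$

Pass to a subsequence along which $[v_n,y]$ converges. Then $P_yv_n$ converges to a multiple of $u$. So $v_n$ converges to some $v\in S\cap\operatorname{span}\{y,u\}$, and $F(y,v)=0$. If $v=y$, then $\Lambda_n\to1$ by (17). If $v=-y$, then $\Lambda_n\to1$ by continuity. Hence $v\ne\pm y$.

**Step 5. A contradiction.** Fix a plane $E\subset X$ and a nonzero alternating bilinear form $\omega$ on $E$. For $y\in S\cap E$, define $q(y)$ by

$$|w|_y^2|w'|_y^2-(w,w')_y^2=q(y)\,\omega(w,w')^2\qquad(w,w'\in E).$$

The function $q$ is positive and bounded.

Given $y\in S\cap E$, Step 4 provides $v\in S\cap E$ with $\omega(y,v)\ne0$ and $F(y,v)=0$. The linear term in (19) then vanishes. Taking $e$ proportional to $P_yv$, we get

$$1-[v,y][y,v]=\Lambda\big(|v|_y^2-[v,y]^2\big)=\Lambda\,q(y)\,\omega(y,v)^2 .$$

The point $v$ also minimizes $F(y,\cdot)$ on $S$, so $H_vy-\Lambda Jy$ vanishes on $\ker Jv$. Evaluating at $P_vy$, we get

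$$\Lambda\big(1-[v,y][y,v]\big)=|y|_v^2-[y,v]^2=q(v)\,\omega(y,v)^2 .$$

Therefore $q(v)=\Lambda^2q(y)$. Since $y$ was arbitrary, $\sup q\ge\Lambda^2\sup q$, which contradicts $\Lambda>1$. □

**Remark 5.1.** The following examples show that the conditions above are distinct.

- For $L_1[0,1]$, both $\Phi_J$ and $\eta_J$ are Gram functions, and (1) describes the whole family.
- For $C[0,1]$, only $\Phi_J$ is a Gram function. The dual space has a one-dimensional $\ell_1$-summand, so it fails the Daugavet property.
- For $\ell_2$ with the norm $(\|x\|_2^2+\|x\|_4^2)^{1/2}$, neither $\Phi_J$ nor $\eta_J$ is a Gram function. Yet $J$ is bi-Lipschitz, so $\mathcal F(J)$ contains nonradial Gram functions.
- For $c_0$, and for $\ell_p$ with $p\ne2$, every closed convex Gram function is radial.

**Remark 5.2.** In dimension two we have proved the dichotomy only in the form of Theorem 4.2. We have not decided whether Theorems 3.1 and 5.1, or the other equivalences of Theorem 4.1, hold for normed planes.
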